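\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem*{proposition*}{Proposition}
\newtheorem*{corollary*}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\as}{\xrightarrow{\mathrm{a.s.}}}

\title{Self-Consuming Gaussian Models Collapse\\ One Coordinate at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multivariate Gaussian that is repeatedly refitted to its own samples loses all
of its diversity: Alemohammad et al.\ proved that its covariance tends to zero
almost surely. We give a proof of a few lines that covers every dimension, sample
size, initial covariance, and sampling bias. It rests on one identity: \emph{each
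generation multiplies the expected standard deviation of every coordinate by the
same constant, which is less than one.} The proof needs no martingale convergence,
no Wishart or $\chi^2$ distributions, and no matrix square roots.
\end{abstract}

\section{Introduction}

\subsection{Gaussian models trained on their own samples lose their variance}

When the output of one generative model becomes the training set of the next,
estimation errors are handed down and compounded. Alemohammad et al.\ \cite{mad}
call the resulting deterioration \emph{Model Autophagy Disorder (MAD)}. Their
main theoretical result, the Proposition in Section~3.1 of \cite{mad}, isolates
the effect for Gaussian models: the fitted covariance $\Sigma_t$ converges to
zero almost surely as the generation $t$ grows.

The difficulty is that, under unbiased sampling, $\E\Sigma_t=\Sigma_0$ for all
$t$. The mean of the covariance therefore shows no sign of collapse. The original
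proof responds by studying the sample paths of $\tr\Sigma_t$, and a later one
\cite{bertrand} by studying the matrix square root $\Sigma_t^{1/2}$. Both
quantities couple the coordinates together. That coupling can be avoided.

\subsection{Contributions}

\paragraph{An elementary proof of the full theorem.}
We follow the standard deviation of a single coordinate. Its expectation is exactly
a geometric sequence, and summing that sequence proves the theorem.

\paragraph{The simplification loses no quantitative information.}
The same identity yields the matrix inequality of \cite{bertrand} with the best
possible constant. It also determines $\E\sqrt{\tr\Sigma_t}$ to within a factor
$\sqrt{\pi/2}$ in every dimension. The proof of the theorem uses neither of these
consequences.

\medskip
Section~\ref{sec:model} defines the process and reviews earlier proofs.
Section~\ref{sec:main} states the results, and Section~\ref{sec:discussion}
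compares the arguments. The entire proof of the theorem is
Appendix~\ref{app:proof}; the rates are derived in Appendix~\ref{app:rates}.

\section{Self-consuming Gaussian models}
\label{sec:model}

\subsection{The process}

Fix a dimension $d\ge1$, a sample size $n\ge2$, and a sampling bias
$\lambda\in[0,1]$. Let $\mu_0\in\R^d$, and let $\Sigma_0\in\R^{d\times d}$ be
positive semidefinite, possibly singular.

\begin{definition*}
In the Gaussian \emph{fully synthetic loop} of \cite{mad}, generation $t\ge1$
draws samples $X_t^1,\dots,X_t^n$ that, conditionally on the past, are i.i.d.\
$\mathcal N(\mu_{t-1},\lambda\Sigma_{t-1})$. It then fits
\begin{equation}
\label{eq:loop}
\mu_t=\frac1n\sum_{i=1}^n X_t^i,
\qquad
\Sigma_t=\frac1{n-1}\sum_{i=1}^n (X_t^i-\mu_t)(X_t^i-\mu_t)^\top .
\end{equation}
\end{definition*}

\subsection{A metric for diversity}

We measure the diversity of generation $t$ along a fixed vector $v\in\R^d$ by the
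standard deviation
\[
\sigma_t(v)=\sqrt{v^\top\Sigma_t v}.
\]
Its decay is governed by one number, which depends only on $n$. Let
$Z_1,\dots,Z_n$ be independent standard normal variables with average $\bar Z$,
and denote their sample standard deviation and its expectation by
\[
S=\Bigl(\frac1{n-1}\sum_{i=1}^n (Z_i-\bar Z)^2\Bigr)^{1/2},
\qquad c=\E S .
\]

\subsection{Related work}

In \cite{mad}, the authors obtain a limit for $\tr\Sigma_t$ from Doob's
convergence theorem and then show that the trace fluctuates too much for the limit
to be positive. Shumailov et al.\ \cite{shumailov} also establish the collapse,
and the trace argument is still the one given in 2026 by Qiao et al.\
\cite[Appendix~B.2]{qiao}. Ott \cite[Section~3.4]{ott} uses martingale, random
walk, and Wishart theory to treat sample sizes that vary with $t$, a more general
question that we do not address.

The closest works are \cite{bertrand} and \cite{suresh}, both for $\lambda=1$. In
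\cite[Proposition~1]{bertrand}, Bertrand et al.\ show that
$\E\Sigma_t^{1/2}\preceq\alpha^t\Sigma_0^{1/2}$ for some $\alpha<1$, where
$\preceq$ is the positive semidefinite order. In \cite[Section~3.3]{suresh},
Suresh et al.\ treat $d=1$. They bound the half moment of a $\chi^2$ variable
through its Gamma-function formula and sum the resulting tail bounds to obtain
almost sure collapse.

The idea of taking a square root is thus not ours. It appears in both of these
papers and goes back to Kakutani's treatment of infinite products
\cite{kakutani}; see also \cite[Chapter~14]{williams}. For $d=1$, our proof is
that argument with the constant left unevaluated. It is also classical that a
fixed quadratic form of a Wishart matrix is a scaled $\chi^2$ variable
\cite[Section~3.2]{muirhead}, and we claim no priority for projecting onto a fixed
direction. Our contribution is to combine the two ideas into a self-contained
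proof in which the multivariate theorem takes one sentence more than the scalar
one.

\section{The fully synthetic loop: Every coordinate contracts at the same rate}
\label{sec:main}

\subsection{Standard deviations shrink even when variances are unbiased}

The last assertion below is the theorem of \cite{mad}, at full strength.
Appendix~\ref{app:proof} contains the proof.

\begin{proposition*}
Let $\rho=c\sqrt\lambda$. Then $\rho<1$, and the process \eqref{eq:loop} satisfies
\begin{equation}
\label{eq:identity}
\E\,\sigma_t(v)=\rho^t\sigma_0(v)
\qquad\text{for all } v\in\R^d \text{ and } t\ge1 .
\end{equation}
Consequently, $\Sigma_t\as0$.
\end{proposition*}

In words, an estimate of a variance that is correct on average, but random, gives
a standard deviation that is too small on average. Every generation incurs this
loss again. Correlations cannot interfere, because the variance fitted to one
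coordinate is computed from that coordinate's samples alone.

\subsection{The rate does not depend on the dimension}

Identity \eqref{eq:identity} also controls the two quantities used in earlier
proofs, as we show in Appendix~\ref{app:rates}.

\begin{corollary*}
For every $t\ge1$,
\begin{enumerate}
\item[(a)] $\E\Sigma_t^{1/2}\preceq\rho^t\Sigma_0^{1/2}$, with equality when
$\Sigma_0$ has rank one;
\item[(b)] $\rho^t\sqrt{\tr\Sigma_0}\le\E\sqrt{\tr\Sigma_t}
\le\sqrt{\pi/2}\;\rho^t\sqrt{\tr\Sigma_0}$.
\end{enumerate}
\end{corollary*}

For $\lambda=1$, part (a) is the inequality of \cite{bertrand}. It shows that, in
every dimension, $\alpha=c$ is the smallest constant valid for all $\Sigma_0$.

\section{Discussion}
\label{sec:discussion}

The savings come from the choice of what to track. The factor by which
$\tr\Sigma_t$ changes in one generation has a law that depends on the current
spectrum. After invoking Doob's theorem, the proof in \cite{mad} therefore has to
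diagonalize $\Sigma_{t-1}$, identify a weighted sum of $\chi^2$ variables, show
that it fluctuates uniformly over all possible weights, and deduce that
fluctuations occur infinitely often although the factors are dependent. It then
reduces $\lambda<1$ to $\lambda=1$. Along a fixed direction the factor always has
the law of $\sqrt\lambda S$, and none of these steps is needed.

The route through $\Sigma_t^{1/2}$ in \cite{bertrand} also gives geometric decay,
but it requires an inequality between matrices, and the square root of a product
of noncommuting matrices does not factor. Taking the square root \emph{after}
restricting to a coordinate replaces that inequality with an equality between
numbers. Compared with the scalar proof in \cite{suresh}, ours covers all $d$ and
dispenses with the $\chi^2$ law, the Gamma-function estimate, and the tail bounds.
Those tools make the rate explicit in $n$, but collapse needs only $c<1$.

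Finally, the proof never divides by a variance or inverts a matrix. Singular
covariances, which are unavoidable when $n\le d$, require no separate treatment.

\appendix

\section{Proof of Gaussian variance collapse}
\label{app:proof}

\begin{proof}[Proof of the Proposition]
Since $(n-1)S^2=\sum_i Z_i^2-n\bar Z^2$, we have $\E S^2=1$. Also, $S<1$ whenever
all the $Z_i$ are close enough to zero, which has positive probability. Hence
$2-2c=\E(S-1)^2>0$, and so $\rho\le c<1$.

Fix $v\in\R^d$. By \eqref{eq:loop}, $\sigma_t(v)$ is the sample standard deviation
of the $n$ numbers $v^\top X_t^i$. Given the past, these numbers have the same
joint law as
\[
v^\top\mu_{t-1}+\sqrt\lambda\,\sigma_{t-1}(v)\,Z_i,\qquad i=1,\dots,n,
\]
with the $Z_i$ independent of the past. The sample standard deviation of the
latter is $\sqrt\lambda\,\sigma_{t-1}(v)\,S$. Thus
$\E\sigma_t(v)=\rho\,\E\sigma_{t-1}(v)$, which gives \eqref{eq:identity}.

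By monotone convergence,
\[
\E\sum_{t\ge0}\sigma_t(v)=\frac{\sigma_0(v)}{1-\rho}<\infty .
\]
The series is therefore almost surely finite, so $\sigma_t(v)\as0$. Applying this
to the coordinate vectors $e_1,\dots,e_d$ and using Cauchy--Schwarz gives
$|(\Sigma_t)_{jk}|\le\sigma_t(e_j)\,\sigma_t(e_k)\as0$ for all $j,k$.
\end{proof}

\section{Proof of the dimension-free rates}
\label{app:rates}

All expectations below are finite by \eqref{eq:identity}, because
$\sqrt{\tr\Sigma_t}$ and the entries of $\Sigma_t^{1/2}$ are at most
$\sum_j\sigma_t(e_j)$ in absolute value.

\begin{proof}[Proof of part (a) of the Corollary]
By conditioning on the past and iterating, it suffices to prove the inequality for
$t=1$. After a translation and an orthogonal change of coordinates, we may assume
that $\mu_0=0$ and that $\Sigma_0$ is diagonal. For any diagonal matrix $D$ with
diagonal entries $\pm1$, the samples $DX_1^i$ have the same joint law as the
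$X_1^i$. So $(D\Sigma_1D)^{1/2}=D\Sigma_1^{1/2}D$ has the same law as
$\Sigma_1^{1/2}$. It follows that $M=\E\Sigma_1^{1/2}$ satisfies $M=DMD$ for all
such $D$, and hence is diagonal. Its diagonal entries satisfy
\[
M_{jj}=\E\bigl[e_j^\top\Sigma_1^{1/2}e_j\bigr]
\le\E\bigl\|\Sigma_1^{1/2}e_j\bigr\|_2
=\E\,\sigma_1(e_j)=\rho\,(\Sigma_0^{1/2})_{jj},
\]
which proves the inequality.

If $\Sigma_0$ is a multiple of $uu^\top$ for a unit vector $u$, then almost surely
all samples stay on the line $\mu_0+\R u$. In that case
$\Sigma_t^{1/2}=\sigma_t(u)\,uu^\top$, and \eqref{eq:identity} gives equality.
\end{proof}

\begin{proof}[Proof of part (b) of the Corollary]
The vector $(\sigma_t(e_1),\dots,\sigma_t(e_d))$ has Euclidean norm
$\sqrt{\tr\Sigma_t}$. The lower bound follows from \eqref{eq:identity} and the
convexity of the norm.

For the upper bound, let $g\sim\mathcal N(0,I_d)$ be independent of the process.
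If $A$ is a fixed positive semidefinite matrix with eigenvalues $a_j$, and $g_j$
are the coordinates of $g$ in a corresponding orthonormal eigenbasis, then
Cauchy--Schwarz gives $\sum_j a_j|g_j|\le\sqrt{\tr A}\,\sqrt{g^\top Ag}$. Since
$\E|g_j|=\sqrt{2/\pi}$, we obtain
$\E\sqrt{g^\top Ag}\ge\sqrt{2/\pi}\,\sqrt{\tr A}$. Apply this conditionally on
$\Sigma_t$, then \eqref{eq:identity} conditionally on $g$, and finally
Cauchy--Schwarz:
\[
\sqrt{2/\pi}\;\E\sqrt{\tr\Sigma_t}
\le\E\,\sigma_t(g)
=\rho^t\,\E\,\sigma_0(g)
\le\rho^t\sqrt{\E[g^\top\Sigma_0g]}
=\rho^t\sqrt{\tr\Sigma_0}. \qedhere
\]
\end{proof}

\begin{thebibliography}{9}

\bibitem{mad}
S.~Alemohammad, J.~Casco-Rodriguez, L.~Luzi, A.~I. Humayun, H.~Babaei,
D.~LeJeune, A.~Siahkoohi, and R.~G. Baraniuk.
Self-consuming generative models go MAD.
In \emph{ICLR}, 2024. Section numbers refer to arXiv:2307.01850 (July 2023).

\bibitem{bertrand}
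Q.~Bertrand, A.~J. Bose, A.~Duplessis, M.~Jiralerspong, and G.~Gidel.
On the stability of iterative retraining of generative models on their own data.
In \emph{ICLR}, 2024. arXiv:2310.00429.

\bibitem{shumailov}
I.~Shumailov, Z.~Shumaylov, Y.~Zhao, N.~Papernot, R.~Anderson, and Y.~Gal.
AI models collapse when trained on recursively generated data.
\emph{Nature}, 631:755--759, 2024.

\bibitem{qiao}
X.~Qiao, X.~Du, W.~Liu, J.~Zhang, P.~Mai, M.~Zhang, and Y.~Pang.
When sample selection bias precipitates model collapse.
arXiv:2606.13732, 2026.

\bibitem{ott}
J.~Ott.
\emph{Context Collapse: In-Context Learning and Model Collapse}.
Master's thesis, Technical University of Munich, 2025. arXiv:2601.00923.

\bibitem{suresh}
A.~T. Suresh, A.~Thangaraj, and A.~N.~K. Khandavally.
Rate of model collapse in recursive training.
arXiv:2412.17646, 2024.

\bibitem{kakutani}
S.~Kakutani.
On equivalence of infinite product measures.
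\emph{Annals of Mathematics}, 49:214--224, 1948.

\bibitem{williams}
D.~Williams.
\emph{Probability with Martingales}.
Cambridge University Press, 1991.

\bibitem{muirhead}
R.~J. Muirhead.
\emph{Aspects of Multivariate Statistical Theory}.
Wiley, 1982.

\end{thebibliography}

\end{document}
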